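# Optimal Trust Region Bounds for Decentralized PPO Under Non-stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the trust region penalty must be when $N$ cooperating agents update simultaneously with independent ratios, as in IPPO and MAPPO. Sun et al. obtained the penalty $2N\gamma\cdot\xi\alpha/(1-\gamma)^2$, where $\xi$ bounds the advantages and $\alpha$ is the sum of the agents' average total variation distances. We replace the coefficient $2N\gamma$ by $\gamma$ for all $\gamma\ge 4/5$, using only the advantages of the policy that collected the data. The coefficient and the threshold $4/5$ are both optimal. For ratios in $[1/(1+\epsilon),1+\epsilon]$ we obtain the coefficient $(2-\gamma)\epsilon/(1+\epsilon)$, which is optimal as $\gamma\to1$. We then compute the exact worst-case error for arbitrary ratio ranges, and find that ranges of order $N^{-1/2}$ are necessary and sufficient to keep it bounded. Finally, for smooth factored dynamics with total influence $\rho$, we show that a penalty of order $\epsilon^2$ holds uniformly in $N$ exactly when $\gamma\rho^2<1$.

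## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) seeks policies that act on local information and jointly maximize one return. Two widely used methods, IPPO [2] and MAPPO [3], apply Proximal Policy Optimization (PPO) [4] with a separate probability ratio for each agent. These *independent ratios* evaluate an agent's update as though its teammates stayed fixed. In fact all agents change at once, so each faces a non-stationary environment.

Sun et al. [1] showed that this non-stationarity can be controlled by a *centralized trust region*, which constrains the sum of the agents' average total variation (TV) distances. Their bound has three limitations. It multiplies this sum by a further factor $N$. Its surrogate objectives depend on the new policies of other agents, so IPPO and MAPPO estimate them with a bias. And at the usual discount factors its penalty is at least as large as the surrogate gain, so it cannot certify a strict improvement. Later second-order bounds [8, 9, 11] use sequential updates and the maximum divergence over states.

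In this paper we remove these limitations and prove matching lower bounds. Our main theorem shows that, for $\gamma\ge4/5$, independent ratios have exactly the same optimal penalty as a single agent. If the ratios are bounded, the penalty shrinks in proportion to their range. This gives a monotonic improvement rule in which $N$ does not appear.

We then ask how the ratio range should scale with $N$ when it is the only constraint. We compute the worst-case error exactly, for every $N$, every discount factor and every assignment of ranges to agents. Finally, for agents with limited influence on one another, we determine when the range can be chosen independently of $N$, and how the penalty grows otherwise.

## 2 Background

### 2.1 Dec-MDPs

A team of $N$ agents acts in a finite environment with joint state $\mathbf s=(s_1,\dots,s_N)$, joint action $\mathbf a=(a_1,\dots,a_N)$, transition kernel $p$, reward $r(\mathbf s,\mathbf a)$ and discount factor $\gamma\in(0,1)$. The kernel and the reward may depend on time, provided the reward is uniformly bounded. We write $H=1/(1-\gamma)$.

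Let $h_t=(\mathbf s_0,\mathbf a_0,\dots,\mathbf s_t)$ be the history. A joint policy has the form $\boldsymbol\pi(\mathbf a|h)=\prod_j\pi_j(a_j|h)$, and its return is $J(\boldsymbol\pi)=\mathbb E\sum_t\gamma^tr_t$. Except in Section 3.4, each $\pi_j$ may be any function of the history. This covers local states, parameter sharing, and local observation histories (include the observations in the state). Taking $r=r(s_k)$ gives the return of agent $k$.

### 2.2 Policy Optimization Methods

Fix an old policy $\boldsymbol\pi$ and a new policy $\tilde{\boldsymbol\pi}$, with expectations $\mathbb E$ and $\tilde{\mathbb E}$. Let $A(h,\mathbf a)=q_{\boldsymbol\pi}(h,\mathbf a)-v_{\boldsymbol\pi}(h)$ be the old advantage, and let $\xi=\sup|A|$. For stationary models and policies, $A$ is the usual $A_{\boldsymbol\pi}(\mathbf s,\mathbf a)$. It has mean zero under $\boldsymbol\pi(\cdot|h)$. The performance difference identity [5] states that

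$$
J(\tilde{\boldsymbol\pi})-J(\boldsymbol\pi)=\sum_{t\ge0}\gamma^t\,\tilde{\mathbb E}f(h_t),\qquad f(h)=\mathbb E_{\mathbf a\sim\tilde{\boldsymbol\pi}(\cdot|h)}A(h,\mathbf a).\tag{1}
$$

Let $d$ be the discounted law of the history under $\boldsymbol\pi$, so that $H\,\mathbb E_dF=\sum_t\gamma^t\mathbb EF(h_t)$. Trust region methods [6] replace (1) by the *joint ratio* surrogate $H\,\mathbb E_df$. Define

$$
\delta_j(h)=D_{\rm TV}\big(\pi_j(\cdot|h),\tilde\pi_j(\cdot|h)\big),\qquad \delta=\sum_j\delta_j,\qquad \alpha=\mathbb E_d\,\delta .
$$

The bound of Achiam et al. [7], together with subadditivity of TV, shows that the joint ratio surrogate has error at most $2\gamma\sup|f|\,\alpha H^2\le2\gamma\xi\alpha H^2$.

### 2.3 Independent PPO and Multi-Agent PPO

IPPO and MAPPO use the ratios $\lambda_j=\tilde\pi_j(a_j|h)/\pi_j(a_j|h)$. The main theorem of Sun et al. [1] has the form

$$
J(\tilde{\boldsymbol\pi})-J(\boldsymbol\pi)\ \ge\ H\sum_jU_j^{\rm hyb}-2N\gamma\cdot\xi\alpha H^2,\qquad U_j^{\rm hyb}=\mathbb E_{d,\boldsymbol\pi}\big[(\lambda_j-1)A^j\big].\tag{2}
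$$

The *hybrid* advantage $A^j(h,a_j)$ averages $A$ over the new policies of agents $1,\dots,j-1$ and the old policies of agents $j+1,\dots,N$.

Sun et al. treat one agent's local state as a Markov chain and evaluate every policy at that state. Equation (2) is their statement when the agents observe a common state. A local state need not be Markov in general, so we work with the joint process throughout.

## 3 Optimal Trust Region Bounds for MARL

We first isolate the interference between agents within one step, and then state the main theorem and its optimality. The last two subsections treat ratio bounds. All proofs are in the Appendix.

### 3.1 Optimization with Independent Ratios

**Definition 3.1 (Independent surrogates).** Let

$$
g_j(h)=\mathbb E_{a_j\sim\tilde\pi_j,\ \mathbf a_{-j}\sim\boldsymbol\pi_{-j}}A(h,\mathbf a),\qquad g=\sum_jg_j,\qquad U_j=\mathbb E_d\,g_j .
$$

The *surrogate error* is

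$$
\mathcal E=J(\tilde{\boldsymbol\pi})-J(\boldsymbol\pi)-H\sum_jU_j .
$$

An update is *$\epsilon$-bounded* if $\pi_j/(1+\epsilon)\le\tilde\pi_j\le(1+\epsilon)\pi_j$ for all agents, histories and actions.

Whenever $\tilde\pi_j\ll\pi_j$, we have $U_j=\mathbb E_{d,\boldsymbol\pi}[(\lambda_j-1)A]$. This is the unclipped objective of IPPO and MAPPO with exact advantages, and it involves no other agent's new policy. It is unchanged if $A$ is replaced by its conditional expectation given agent $j$'s input and action.

The difference $f-g$ measures the interference between agents. It arises only when several agents change their actions together. On that event the sum $\delta$ overcounts the change in the joint policy, and the overcount can pay for the interference.

**Proposition 3.2.** *Let $\Delta(h)=D_{\rm TV}(\boldsymbol\pi(\cdot|h),\tilde{\boldsymbol\pi}(\cdot|h))$. At every history and for every $b\ge0$,*

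$$
|g|\le2\xi\delta,\qquad |f-g|+b\,\xi\Delta\le\max\{b,\,2+b/2\}\,\xi\delta .
$$

### 3.2 Monotonic Improvement Guarantees for Independent Ratios

**Theorem 3.3 (Main theorem).** *The following bounds hold for any number of agents.*

*(a) Every update satisfies*

$$
|\mathcal E|\le\max\Big\{\gamma,\ 2-\frac{3\gamma}2\Big\}\frac{\xi\alpha}{(1-\gamma)^2}.
$$

*In particular, for $\gamma\ge4/5$,*

$$
J(\tilde{\boldsymbol\pi})-J(\boldsymbol\pi)\ge\frac1{1-\gamma}\Big\{\sum_{j=1}^NU_j-\frac{\gamma\xi\alpha}{1-\gamma}\Big\}.
$$

*(b) Every $\epsilon$-bounded update satisfies*

$$
|\mathcal E|\le(2-\gamma)\,\frac{\epsilon}{1+\epsilon}\,\frac{\xi\alpha}{(1-\gamma)^2}.
$$

For example, with $N=27$, $\gamma=0.99$ and $\epsilon=0.1$, the coefficient of $\xi\alpha H^2$ is $53.46$ in (2), $0.99$ in part (a), and less than $0.092$ in part (b).

**Proposition 3.4 (Optimality).** *Consider the quotient $|\mathcal E|/(\xi\alpha H^2)$.*

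1. *For every $N$ and $\gamma$, it equals $\gamma$ in some instance.*
2. *For every $N\ge2$ and $\gamma$, it equals $1-\gamma/4$ in some instance. Hence, for $N\ge2$, the coefficient $\gamma$ is valid if and only if $\gamma\ge4/5$.*
3. *For each fixed $\epsilon>0$, its supremum over all $N$ and all $\epsilon$-bounded instances tends to $\epsilon/(1+\epsilon)$ as $\gamma\to1$.*

**Remark 3.5.** The factor $2N$ can also be removed from (2) with its original surrogate, even if $\xi$ bounds only the hybrid advantages $A^j$. For $\gamma\ge2/3$, inequality (2) holds with $\gamma$ in place of $2N\gamma$; see Appendix A.3.

Both surrogates sum to at most $2\xi\alpha$. The right side of (2) is therefore never positive when $N\gamma\ge1-\gamma$, and part (a) likewise only limits the loss. Part (b) can certify a gain. Since $\mathbb E_{d,\boldsymbol\pi}|\lambda_j-1|=2\,\mathbb E_d\delta_j$, it separates over agents as follows.

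**Corollary 3.6.** *Define*

$$
V_j(\tilde\pi_j)=\mathbb E_{d,\boldsymbol\pi}\big[(\lambda_j-1)A-\mu\,|\lambda_j-1|\big],\qquad \mu=\frac{(2-\gamma)\,\epsilon\,\xi}{2(1+\epsilon)(1-\gamma)} .
$$

*Every $\epsilon$-bounded update satisfies $J(\tilde{\boldsymbol\pi})-J(\boldsymbol\pi)\ge H\sum_jV_j(\tilde\pi_j)$.*

We have $V_j(\pi_j)=0$. Thus, if the agents simultaneously increase their own objectives $V_j$ within the ratio range, the team return increases.

### 3.3 Exact Trust Regions via Ratio Bounding

Suppose now that the only constraint is

$$
\ell_j\pi_j\le\tilde\pi_j\le u_j\pi_j,\qquad 0\le\ell_j<1<u_j<\infty.\tag{3}
$$

Let $Z_1,\dots,Z_N$ be independent, where $Z_j$ takes values in $\{\ell_j,u_j\}$ and has mean one. Put

$$
\Lambda=\prod_jZ_j,\qquad S=\sum_j(Z_j-1),\qquad \sigma^2=\operatorname{Var}S=\sum_j(u_j-1)(1-\ell_j).
$$

Let $W_t$ be a product of $t$ independent copies of $\Lambda$. Write $\operatorname{md}(X)=\min_m\mathbb E|X-m|$ and $\Phi(w)=\operatorname{md}(w\Lambda-S)$.

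**Theorem 3.7.** *Over all environments and updates with $\xi\le1$ that satisfy (3),*

$$
\sup|\mathcal E|=\sup(-\mathcal E)=\Psi:=\sum_{t\ge0}\gamma^t\,\mathbb E\,\Phi(W_t).
$$

*Moreover, $\Psi\le5H\sigma\min\{1,\sigma\sqrt H\}$.*

*For $\epsilon$-bounded updates, $\sigma^2=N\epsilon^2/(1+\epsilon)$. If $\epsilon\le1$ and $\gamma\ge1/2$, then, with absolute constants,*

$$
\Psi=\Theta\Big(\min\Big\{\frac{N\epsilon^2}{(1-\gamma)^{3/2}},\ \frac{\sqrt N\,\epsilon}{1-\gamma}\Big\}\Big).
$$

*If $N\to\infty$, $\gamma\to1$ and $N\epsilon^2H\to0$, then $\Psi/(N\epsilon^2H^{3/2})\to1/\Gamma(1/2)\approx0.564$.*

Combining (2) with $\alpha\le N\epsilon$, as in [1], gives a penalty of order $N^2\epsilon H^2$. Theorem 3.7 replaces it with the smallest valid penalty. At a fixed discount factor, the worst-case error stays bounded as the team grows exactly when $\epsilon=O(N^{-1/2})$.

### 3.4 Trust Regions under Limited Influence

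In the worst case of Theorem 3.7, one agent can change the state of all the others. We now limit this influence.

For a function $F$ on a product set, let $D_iF$ be the largest norm of $F(x)-F(x^i)$. For $i\ne j$, let $D_{ij}F$ be the largest norm of $F(x)-F(x^i)-F(x^j)+F(x^{ij})$. Here $x^i$ and $x^j$ change coordinates $i$ and $j$ respectively, and $x^{ij}$ makes both changes. For measures we use half the $\ell_1$ norm. Put

$$
[F]_1=\sum_iD_iF,\qquad [F]_2=\sum_{i\ne j}D_{ij}F .
$$

**Assumption 3.8.** Write $x_j=(s_j,a_j)$. The dynamics factor as $p_t(\mathbf s'|x)=\prod_kp_{t,k}(s_k'|x)$, and for all $t$ and $k$,

$$
[p_{t,k}]_1\le\rho,\qquad \max\big\{[p_{t,k}]_2,\ \sup|r_t|,\ [r_t]_1,\ [r_t]_2\big\}\le L .
$$

Each agent's old and new policies depend only on time and its local state.

The parameter $\rho$ is a Dobrushin influence coefficient. The assumption holds with $\rho$ and $L$ independent of $N$ for bounded-degree networks with averaged local rewards, and for smooth mean-field models.

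Let $C_N$ be the least constant such that $|\mathcal E|\le C_N\epsilon^2$ for all $\epsilon\in(0,1]$ and all $\epsilon$-bounded $N$-agent instances satisfying Assumption 3.8.

**Theorem 3.9.** *Fix $\gamma$, $\rho>0$ and $L\ge\max\{8,2\rho^2\}$. As $N\to\infty$,*

$$
C_N=\begin{cases}O(1),&\gamma\rho^2<1,\\ \Theta(\log N),&\gamma\rho^2=1,\\ \Theta(N^\beta),&\gamma\rho^2>1,\end{cases}
\qquad\text{where }\ \beta=1-\frac{\ln(1/\gamma)}{2\ln\rho}.
$$

*The upper bounds hold for every fixed $L$.*

Below the threshold, one ratio range controls the error for teams of every size. The weaker condition $\gamma\rho<1$ does not suffice for a uniform quadratic penalty.

## 4 Related Work

The closest work is that of Sun et al. [1], whose centralized trust region we retain. Kuba et al. [8] obtain the penalty $4\gamma\xi H^2\sum_jD_{\rm KL}^{\max}(\pi_j,\tilde\pi_j)$ for sequential surrogates. Wang et al. [9] and Le and Ta [11] also use sequential surrogates, with penalties quadratic in the agents' maximum TV distances. For $\epsilon$-bounded updates and $\xi=1$, the first of these penalties has order $N\epsilon^2H^2$, and the other two have order $N^2\epsilon^2H^2$.

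For simultaneous updates, Wang et al. [9] give a first-order penalty for MAPPO in the maximum TV distances. Su and Lu [10] weight the independent surrogates by $1/N$ and pay a first-order term $\sum_j\sqrt{D^{\max}_{\rm KL}}$. Li and He [12] divide a KL budget by $N$, which already suggests the scale $N^{-1/2}$. Zhao and Li [13] compare the gradient variance of joint and independent ratios.

For one agent and horizon $T$, Li et al. [14] prove an $O(T^{3/2})$ error bound, as well as bounds that multiply an average divergence by a maximum one. The exponent $3/2$ is thus known as an upper bound for joint ratios. Theorem 3.7 adds independent ratios, the exact value and the lower bound. Vaswani et al. [15] obtain a single-agent guarantee with log-ratios and an average KL penalty. Our proof of Theorem 3.3(b) also relies on additivity of log-ratios, with a modified logarithm that gives the constant $\epsilon/(1+\epsilon)$.

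Several of our tools are borrowed. Policy coupling appears in [6]. The reduction of bounded likelihood ratios to two or three values comes from optimal composition in differential privacy, due to Kairouz et al. [16] and Ghazi and Issa [17]. Dobrushin conditions are used in networked MARL to establish locality and convergence [18, 19, 20]. To our knowledge, the optimal constants above and the threshold in Theorem 3.9 are new.

## 5 Discussions

**Ratio clipping.** Except for Theorem 3.3(a), our theorems assume that the ratios are actually bounded. PPO clipping achieves this only approximately, as the experiments in [1] show. We also assume exact advantages, so sampling and critic errors must be added separately.

**Independent ratios vs. joint ratios.** The hybrid surrogates sum to the joint ratio surrogate. In the instance of Proposition 3.4(1), that surrogate has the same error as the independent one. By Remark 3.5, the two therefore have the same optimal coefficient for $\gamma\ge4/5$.

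**Open questions.** For $\gamma<4/5$ and $N\ge2$, we determine the best coefficient in Theorem 3.3(a) only within a factor of two. Part (b) is shown to be optimal only as $\gamma\to1$ with $N$ unrestricted. The lower bound in Theorem 3.9 uses a time-dependent environment.

## 6 Conclusion

At the usual discount factors, the optimal penalty for independent ratios under a centralized trust region is $\gamma\xi\alpha/(1-\gamma)^2$, for any number of agents. Bounding the ratios reduces this penalty and yields a monotonic improvement rule for simultaneous updates. Ratio bounds used alone must scale as $N^{-1/2}$ in the worst case, but need not shrink for smooth factored systems with $\gamma\rho^2<1$.

## A Appendix

By (1) and Definition 3.1,

$$
\mathcal E=\sum_t\gamma^t\big(\tilde{\mathbb E}f(h_t)-\mathbb Eg(h_t)\big).\tag{4}
$$

### A.1 Rounding the Ratios

Let $G_j\subset[0,\infty)$ be a finite set with $(\min G_j)\pi_j\le\tilde\pi_j\le(\max G_j)\pi_j$. Run the old policy. Using fresh randomness, round each realized ratio $\lambda_{t,j}$ to one of its two neighbors in $G_j$, preserving its mean, and call the result $Z_{t,j}$. Ratios already in $G_j$ are unchanged. Define

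$$
W_t=\prod_{i<t}\prod_jZ_{i,j},\qquad S_t=\sum_j(Z_{t,j}-1),\qquad A_t=A(h_t,\mathbf a_t).
$$

Let $\mathcal F_t$ be generated by $h_t$ and the variables $Z_{i,j}$ with $i<t$.

**Lemma A.1.** *Given $\mathcal F_t$, the variables $Z_{t,1},\dots,Z_{t,N}$ are independent with mean one. For any $\mathcal F_t$-measurable variables $m_t$,*

$$
\mathcal E=\sum_t\gamma^t\,\mathbb E\big[(W_{t+1}-S_t-m_t)A_t\big].\tag{5}
$$

*If $1\in G_j$, then $\mathbb E[(Z_{t,j}-1)_+\mid\mathcal F_t]=\delta_j(h_t)$.*

*Proof.* Given $\mathcal F_t$, the actions are independent with laws $\pi_j(\cdot|h_t)$, and each ratio has mean one. This proves the first claim and gives $\mathbb E[m_tA_t]=0$.

Given the whole trajectory, all the $Z_{i,j}$ are independent with means $\lambda_{i,j}$. Hence $\mathbb E[W_{t+1}A_t]=\tilde{\mathbb E}f(h_t)$ and $\mathbb E[S_tA_t]=\mathbb Eg(h_t)$, so (4) gives (5).

If $1\in G_j$, rounding never crosses $1$. It therefore preserves the conditional mean of $(\lambda_{t,j}-1)_+$, which is $\delta_j(h_t)$. ∎

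**Lemma A.2.** *Let $X_1,\dots,X_n\ge0$ be independent with mean one and total variance $\omega^2$. Put $W=\prod_iX_i$ and $\Sigma=\sum_i(X_i-1)$. If $\omega\le1$, then $\mathbb E|W-1-\Sigma|\le\omega^2$. For all $\omega$,*

$$
\mathbb E|W-1-\Sigma|\le3\omega\min\{1,\omega\},\qquad \mathbb E|W-1|\le2\min\{1,\omega\}.
$$

*Proof.* The products $\prod_{i\in I}(X_i-1)$ are orthogonal for distinct sets $I$. For $\omega\le1$ this gives

$$
\mathbb E(W-1-\Sigma)^2=\prod_i(1+\operatorname{Var}X_i)-1-\omega^2\le e^{\omega^2}-1-\omega^2\le\omega^4 .
$$

The remaining claims follow from $\mathbb E|\Sigma|\le\omega$ and $\mathbb E|W-1|\le2$. ∎

### A.2 Proof of Proposition 3.2

Fix $h$. Independently for each agent, couple $X_j\sim\pi_j$ and $Y_j\sim\tilde\pi_j$ so that $\Pr(X_j\ne Y_j)=\delta_j$. Let $I=\{j:X_j\ne Y_j\}$ and $K=|I|$. Then $\mathbb EK=\delta$ and $\Delta\le\Pr(K\ge1)$.

Let $X^j$ be $X$ with coordinate $j$ replaced by $Y_j$. Since $\mathbb EA(X)=0$,

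$$
g=\mathbb E\sum_{j\in I}\big(A(X^j)-A(X)\big),\qquad f-g=\mathbb E\Big[A(Y)+(K-1)A(X)-\sum_{j\in I}A(X^j)\Big].
$$

The first identity gives $|g|\le2\xi\delta$. The bracket in the second vanishes for $K\le1$, and has absolute value at most $2K\xi$ otherwise. Therefore

$$
|f-g|+b\xi\Delta\le\xi\,\mathbb E\big[2K\,\mathbf 1_{K\ge2}+b\,\mathbf 1_{K\ge1}\big]\le\max\{b,\,2+b/2\}\,\xi\,\mathbb EK .\qquad∎
$$

### A.3 Proof of Theorem 3.3

**Part (a).** Let $P_t(h)$ and $\tilde P_t(h)$ be the probabilities of a time-$t$ history under the two policies. Put $Q_t=\min\{P_t,\tilde P_t\}$ and $\tau_t=1-\sum_hQ_t(h)$, so that $\tau_0=0$. The two processes share the transition kernel, and

$$
\sum_{\mathbf a}\min\big\{P_t(h)\boldsymbol\pi(\mathbf a|h),\ \tilde P_t(h)\tilde{\boldsymbol\pi}(\mathbf a|h)\big\}\ge Q_t(h)\big(1-\Delta(h)\big).
$$

Hence $\tau_{t+1}\le\tau_t+\sum_hQ_t\Delta$. With $b=\gamma H$, summation gives

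$$
\sum_t\gamma^t\tau_t\le b\sum_t\gamma^t\sum_hQ_t\Delta .
$$

Now write

$$
\tilde P_tf-P_tg=(\tilde P_t-Q_t)f+Q_t(f-g)-(P_t-Q_t)g .
$$

Using (4), the bound $|f|\le\xi$, and then Proposition 3.2, we obtain

$$
\begin{aligned}
|\mathcal E|&\le\sum_t\gamma^t\sum_h\Big[Q_t\big(b\xi\Delta+|f-g|\big)+(P_t-Q_t)|g|\Big]\\
&\le\max\{b,\,2+b/2\}\,\xi\sum_t\gamma^t\sum_hP_t\,\delta .
\end{aligned}\tag{6}
$$

The last double sum is $H\alpha$, and $\max\{b,2+b/2\}=H\max\{\gamma,2-3\gamma/2\}$. This proves (a).

**Remark 3.5.** The terms $\sum_{a_j}(\tilde\pi_j-\pi_j)A^j$ telescope over $j$ to $f$, and $f=\mathbb E_{\tilde\pi_N}A^N$. If $|A^j|\le\xi$ for all $j$, it follows that $|f|\le\xi\min\{1,2\delta\}$. Apply the first line of (6) with $g$ replaced by $f$, and use $\Delta\le\delta$. The error is at most $\max\{b,2\}\xi H\alpha$, which equals $\gamma\xi\alpha H^2$ for $\gamma\ge2/3$.

**Part (b).** Put $u=1+\epsilon$ and $c=1-1/u$. Round the ratios to $G_j=\{1/u,1,u\}$, and define

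$$
\psi(w)=w-1-c\log_uw .
$$

This function is convex and vanishes at $1/u$ and at $1$. It is therefore nonnegative at every integer power of $u$, and in particular at every value of $W_t$.

Since $\psi(u)=c(u-1)$, we have $\psi(z)=c(z-1)_+$ on $G_j$. Writing $\bar\delta_t=\mathbb E\delta(h_t)$, Lemma A.1 gives

$$
\sum_j\mathbb E\psi(Z_{t,j})=c\,\bar\delta_t .
$$

The variables $W_{t+1}$ and $Z_{i,j}$ all have mean one, so

$$
\mathbb E\psi(W_{t+1})=-c\,\mathbb E\log_uW_{t+1}=\sum_{i\le t}\sum_j\mathbb E\psi(Z_{i,j})=c\sum_{i\le t}\bar\delta_i .
$$

Choose $m_t=1+c\log_uW_t$ in (5). Then

$$
W_{t+1}-S_t-m_t=\psi(W_{t+1})-\sum_j\psi(Z_{t,j}),
$$

which is a difference of two nonnegative variables. Consequently

$$
|\mathcal E|\le c\,\xi\sum_t\gamma^t\Big(\bar\delta_t+\sum_{i\le t}\bar\delta_i\Big)=c\,\xi(1+H)H\alpha=c\,(2-\gamma)\,\xi\alpha H^2.\qquad∎
$$

### A.4 Proof of Proposition 3.4

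In these examples all agents observe a common state, and the reward has mean zero under $\boldsymbol\pi$ at every state. Thus $J(\boldsymbol\pi)=0$ and $A=r$. Each example has $\xi=1$. Unspecified rewards are zero, and unspecified policies do not change. The *sink* is an absorbing state with zero reward.

**Part 1.** The *trap* is an absorbing state with reward $-a_1$, where $a_1\in\{0,1\}$. There, agent 1 plays $0$ under $\pi_1$ and $1$ under $\tilde\pi_1$. At the initial state, agent 1 plays $0$ under $\pi_1$, and plays $1$ with probability $\zeta>0$ under $\tilde\pi_1$. Action $1$ leads to the trap and action $0$ to the sink. Then $H\alpha=\zeta$, every $U_j$ is zero, and $\mathcal E=-\gamma H\zeta$.

**Part 2.** At the initial state, agents 1 and 2 play uniformly on $\{0,1\}$ under the old policy and uniformly on $\{0,2\}$ under the new one. The nonzero rewards there are

$$
r(0,0)=r(1,2)=r(2,1)=1,\qquad r(1,1)=r(2,2)=-1 .
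$$

The process moves to the trap of Part 1 if either agent plays $2$, and otherwise to the sink. At the initial state $f=0$ and $g_1=g_2=1/2$. Also $H\alpha=1$, and the new policy enters the trap with probability $3/4$. Hence

$$
\mathcal E=-1-\tfrac34\gamma H=-(1-\gamma/4)H .
$$

Finally, $1-\gamma/4>\gamma$ exactly when $\gamma<4/5$.

**Part 3.** The upper bound is Theorem 3.3(b). Keep $u$ and $c$ from its proof. An agent *tosses a coin* if it plays $+1$ with probability $1/(1+u)$ under the old policy and $u/(1+u)$ under the new one, and otherwise plays $-1$. This update is $\epsilon$-bounded, with TV distance $\zeta=(u-1)/(u+1)$.

The state is a level in $\{-1,0,\dots,M\}$, initially $0$. At levels $0,\dots,M-1$, agent 1 tosses a coin and its action is added to the level. Level $-1$ is the sink. Level $M$ is absorbing, and there all $N$ agents toss coins, with $N$ odd.

Let $\eta$ be the old probability that a majority plays $+1$. Then $\eta\le1/2$, and $\eta\to0$ as $N\to\infty$. The reward at level $M$ is $-1$ on that event and $\eta/(1-\eta)$ otherwise. Its old mean is zero, and its new mean is at most $-(1-2\eta)$.

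Let $T$ be the absorption time, and let $P$ and $\tilde P$ be the old and new probabilities of reaching $M$. Up to time $T$, the likelihood ratio is $u^{\rm level}$, which is a bounded martingale under the old policy. Optional stopping gives $u^MP+(1-P)/u=1$. Thus

$$
P\le u^{-M},\qquad \tilde P=u^MP\ge c .
$$

The level has drift $-\zeta$ under the old policy and $+\zeta$ under the new one. Wald's identity gives $\zeta\,\mathbb ET\le1$ and $\zeta\,\tilde{\mathbb E}T\le M$. Using $\gamma^T\ge1-T/H$, we obtain

$$
H\alpha\le1+NHu^{-M},\qquad H\Big|\sum_jU_j\Big|\le NHu^{-M},\qquad -J(\tilde{\boldsymbol\pi})\ge(1-2\eta)H\Big(c-\frac M{\zeta H}\Big).
$$

Choose an odd $N\in[H,H+2]$ and $M=\lceil3\log_uH\rceil$. As $H\to\infty$, these estimates give $|\mathcal E|/(\alpha H^2)\ge c-o(1)$. ∎

### A.5 Proof of Theorem 3.7

**Upper bound.** Round the ratios to $G_j=\{\ell_j,u_j\}$. A law on two given points is determined by its mean. By Lemma A.1, the vector $(Z_{t,j})_j$ is therefore independent of $\mathcal F_t$ and distributed as $(Z_j)_j$. Let $m(w)$ be a median of $w\Lambda-S$. Taking $m_t=m(W_t)$ in (5) gives $|\mathcal E|\le\xi\Psi$.

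**Lower bound.** Fix $T$. The common state is a pair $(t,w)$, where $t<T$ and $w$ is a possible value of $W_t$. It starts at $(0,1)$. Agent $j$ chooses $z_j\in\{\ell_j,u_j\}$. Its old policy is the law of $Z_j$, and its new policy is $\tilde\pi_j(z)=z\,\pi_j(z)$. The next state is $(t+1,w\prod_jz_j)$, or the sink if $t+1=T$.

Let $X=w\Lambda-S-m(w)$, evaluated at the chosen actions. Set $r=-\operatorname{sign}X$ when $X\ne0$. Since zero is a median of $X$,

$$
|\Pr(X>0)-\Pr(X<0)|\le\Pr(X=0).
$$

We can therefore choose the reward on $\{X=0\}$ in $[-1,1]$ so that $r$ has old mean zero. Then $A=r$ and $\xi\le1$, and (5) gives $\mathcal E=-\sum_{t<T}\gamma^t\mathbb E\Phi(W_t)$. Let $T\to\infty$.

**Upper estimate for $\Psi$.** The functional $\operatorname{md}$ is a seminorm that vanishes on constants, and $w\Lambda-S=(w-1)S+w(\Lambda-S)$. Since $\mathbb EW_t=1$, Lemma A.2 gives

$$
\big|\mathbb E\Phi(W_t)-\operatorname{md}(S)\,\mathbb E|W_t-1|\big|\le\operatorname{md}(\Lambda-S)\le3\sigma\min\{1,\sigma\}.\tag{7}
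$$

Also $\operatorname{md}(S)\le\sigma$ and $\mathbb E|W_t-1|\le2\min\{1,\sigma\sqrt t\}$. Under the weights $(1-\gamma)\gamma^t$, the mean of $t$ is at most $H$. Jensen's inequality now yields $\Psi\le5H\sigma\min\{1,\sigma\sqrt H\}$.

**Lower estimate for $\Psi$.** Consider $\epsilon$-bounded updates with $\epsilon\le1$. The identity

$$
w'(w\Lambda-S)-w(w'\Lambda-S)=(w-w')S
$$

gives $w'\Phi(w)+w\Phi(w')\ge|w-w'|\operatorname{md}(S)$. Apply this to two independent copies of $W_t$. By Jensen's inequality, and because $\operatorname{md}(S)\ge\frac12\mathbb E|S|$ for centered $S$,

$$
\mathbb E\Phi(W_t)\ge\tfrac14\,\mathbb E|W_t-1|\ \mathbb E|S|.\tag{8}
$$

Each $Z_j$ has variance $v=\epsilon^2/(1+\epsilon)$ and satisfies $\mathbb E(Z_j-1)^4\le\epsilon^2v\le2v^2$. Take $n\ge1$ independent copies, with the notation of Lemma A.2. Then $\mathbb E\Sigma^4\le3\omega^4$, so Hölder's inequality gives $\mathbb E|\Sigma|\ge\omega/\sqrt3$. For $\omega\le1/3$, Lemma A.2 then gives $\mathbb E|W-1|\ge\omega/5$.

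Suppose $\omega>1/3$. The quantity $\mathbb E|W-1|$ is nondecreasing in $n$, so we may discard factors. If $v>1/9$, keep one factor, which gives at least $\sqrt{v/3}$. Otherwise keep the largest number of factors with total variance at most $1/9$; their total variance is at least $1/18$. In all cases,

$$
\mathbb E|W-1|\ge\min\{1,\omega\}/22 .
$$

By (8), $\mathbb E\Phi(W_t)\ge\sigma\min\{1,\sigma\sqrt t\}/(88\sqrt3)$. For $\gamma\ge1/2$ we have $\sum_{t\ge H}\gamma^t\ge\gamma^{H+1}H\ge H/8$. Summing over these $t$ matches the upper estimate up to an absolute constant.

**The limit.** Let $\Sigma_t$ be the centered sum of the $Nt$ factors of $W_t$, and let $Y$ be standard normal. The fourth-moment bound and Lyapunov's theorem give $\Sigma_t/(\sigma\sqrt t)\Rightarrow Y$ as $N\to\infty$, uniformly in $t\ge1$. The variances equal one, so convergence also holds in Wasserstein-1 distance. Both $\mathbb E|\cdot|$ and $\operatorname{md}$ are Lipschitz in that distance.

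Lemma A.2 gives $\big|\mathbb E|W_t-1|-\mathbb E|\Sigma_t|\big|\le3\sigma^2t$. Substituting into (7),

$$
\Psi=\big((\mathbb E|Y|)^2+o(1)\big)\,\sigma^2\sum_t\gamma^t\sqrt t+O(\sigma^3H^2+\sigma^2H).
$$

In the stated limit, the remainder is $o(\sigma^2H^{3/2})$ and $\sigma^2\sim N\epsilon^2$. Finally, $\sum_t\gamma^t\sqrt t\sim\Gamma(3/2)H^{3/2}$ and $(\mathbb E|Y|)^2\,\Gamma(3/2)=1/\Gamma(1/2)$. ∎

### A.6 Proof of Theorem 3.9

Implicit constants in this proof depend only on $\gamma$, $\rho$ and $L$. We may assume $\rho>1$: if $\gamma\rho^2<1$, we can enlarge $\rho$ beyond $1$ while keeping this inequality. Put $T=\lceil\ln N/(2\ln\rho)\rceil$, so that $N\le\rho^{2T}\le\rho^2N$. The three claimed rates are the orders of

$$
\sum_{t\le T}(\gamma\rho^2)^t.\tag{9}
$$

**Step 1: a chain rule.** For a real function $F$ on a product set, let $\hat F$ be its expectation under a product measure, viewed as a multilinear function of the marginals. A signed measure $\nu$ of mass zero is $\|\nu\|$ times a difference of two probability measures. Hence, for such measures $\nu,\nu'$ and for $k\ne l$,

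$$
|\partial_k\hat F[\nu]|\le D_kF\,\|\nu\|,\qquad |\partial_k\partial_l\hat F[\nu,\nu']|\le D_{kl}F\,\|\nu\|\,\|\nu'\|.\tag{10}
$$

Let $\kappa(\cdot|x)=\prod_k\kappa_k(\cdot|x)$ be a product kernel. Interpolate each $\kappa_k$ linearly between $x$ and $x^i$, or bilinearly between $x,x^i,x^j,x^{ij}$. Integrating the first, respectively the mixed, derivative of $\hat F$ and using (10) gives

$$
D_i(\kappa F)\le\sum_kD_kF\,D_i\kappa_k,
$$

$$
D_{ij}(\kappa F)\le\sum_kD_kF\,D_{ij}\kappa_k+\sum_{k\ne l}D_{kl}F\,D_i\kappa_k\,D_j\kappa_l .
$$

Summing over $i$ and $j$, an environment step satisfies

$$
[p_tF]_1\le\rho[F]_1,\qquad [p_tF]_2\le\rho^2[F]_2+L[F]_1.\tag{11}
$$

**Step 2: derivatives along the update.** Let $\pi_j^\theta=\pi_j+\theta(\tilde\pi_j-\pi_j)$, and let $\Pi$ be the corresponding product kernel from $\mathbf s$ to $x$. Its $k$th factor depends only on $s_k$. By Step 1, $\Pi$ increases neither $[\cdot]_1$ nor $[\cdot]_2$.

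Dots denote $\theta$-derivatives. Each factor of $\Pi$ is affine in $\theta$, with derivative of norm at most $\epsilon$. By (10),

$$
|\dot\Pi F|\le\epsilon[F]_1,\qquad |\ddot\Pi F|\le\epsilon^2[F]_2,\qquad [\dot\Pi F]_1\le\epsilon\big(2[F]_1+[F]_2\big).\tag{12}
$$

For the last bound, note that $\dot\Pi F$ has one term for each agent $k$. Changing $s_i$ alters the term $k=i$ by at most $2\epsilon D_iF$, and each other term by at most $\epsilon D_{ik}F$.

For a function $F$ that also depends on $\theta\in[0,1]$, we track five suprema. Equations (11), (12) and the product rule give the following upper bounds.

| Quantity | After applying $\Pi$ | After applying $p_t$ |
|---|---|---|
| $y_1=\sup[F]_1$ | $y_1$ | $\rho y_1$ |
| $y_2=\sup[F]_2$ | $y_2$ | $\rho^2y_2+Ly_1$ |
| $y_3=\sup\lvert\dot F\rvert/\epsilon$ | $y_3+y_1$ | $y_3$ |
| $y_4=\sup[\dot F]_1/\epsilon$ | $y_4+2y_1+y_2$ | $\rho y_4$ |
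| $y_5=\sup\lvert\ddot F\rvert/\epsilon^2$ | $y_5+2y_4+y_2$ | $y_5$ |

Let $F_n^\theta(\mathbf s)$ be the expected value of $r_t$ under $\boldsymbol\pi^\theta$, starting from $\mathbf s$ at time $t-n$. It is obtained from $r_t$ by alternating $n+1$ policy steps with $n$ environment steps. Initially $y_1,y_2\le L$ and $y_3=y_4=y_5=0$. Solving the rows in order gives $y_1,y_3=O(\rho^n)$ and $y_2,y_4,y_5=O(\rho^{2n})$. Thus

$$
|\dot F_n^\theta|=O(\epsilon\rho^n),\qquad |\ddot F_n^\theta|=O(\epsilon^2\rho^{2n}).\tag{13}
$$

**Step 3: the upper bound.** The surrogates of $\boldsymbol\pi^\theta$ are $\theta U_j$. For a fixed instance, its error is of order $\theta^2$ by Theorem 3.7. Hence $H\sum_jU_j$ is the derivative of $J(\boldsymbol\pi^\theta)$ at $\theta=0$.

Let $R_t(\theta)$ be the expectation of $r_t$ under $\boldsymbol\pi^\theta$. Since $|R_t'|\le2LN(t+1)\epsilon$, we may differentiate term by term, and

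$$
\mathcal E=\sum_t\gamma^te_t,\qquad e_t=R_t(1)-R_t(0)-R_t'(0).
$$

For $t\le T$, equation (13) with $n=t$ gives $|e_t|=O(\epsilon^2\rho^{2t})$.

For $t=T+i$ with $i\ge1$, put $F^\theta=F_T^\theta(\mathbf s_i)$. Round the $Ni$ ratios before time $i$ to $\{1/(1+\epsilon),1+\epsilon\}$. As in Appendix A.5, the rounded ratios $Z$ are independent. Let $W$ be their product and $\Sigma$ their centered sum. Then $R_t(\theta)=\mathbb E\big[F^\theta\prod(1+\theta(Z-1))\big]$, and so

$$
e_t=\mathbb E\big[(W-1-\Sigma)F^0\big]+\mathbb E\big[(W-1)(F^1-F^0)\big]+\mathbb E\big[F^1-F^0-\dot F^0\big].
$$

Apply Lemma A.2 with $\omega^2\le Ni\epsilon^2$, together with (13):

$$
|e_t|=O\big(Ni\epsilon^2+\sqrt{Ni}\,\epsilon^2\rho^T+\epsilon^2\rho^{2T}\big)=O\big(i\,\epsilon^2\rho^{2T}\big).
$$

Since $\sum_ii\gamma^i<\infty$, the terms with $t>T$ contribute $O(\epsilon^2(\gamma\rho^2)^T)$ in total. Thus $C_N$ is at most a constant times (9).

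**Step 4: the lower bound.** Suppose that $\gamma\rho^2\ge1$ and that $N$ is large. Local states and actions take values $\pm1$. At time $0$, each action has old mean $0$ and new mean

$$
\zeta=\frac{4\rho}{(\rho-1)\sqrt N}\le\frac12 .
$$

Later policies do not change. This update is $\epsilon$-bounded with $\epsilon=2\zeta$. The first transition copies each agent's action into its local state.

Let $\chi$ be the odd function whose derivative equals $1$ on $[0,1/2]$, decreases linearly to $0$ on $[1/2,3/2]$, and vanishes afterwards. Then $|\chi|\le1$, and both $\chi$ and $\chi'$ are $1$-Lipschitz. Write $\bar s_t$ for the average local state. For $t\ge1$, the next local states are drawn independently with mean $\chi(\rho\bar s_t)$. Changing one local state moves $\bar s_t$ by $2/N$, so $[p_{t,k}]_1\le\rho$ and $[p_{t,k}]_2\le2\rho^2$. The first transition also satisfies these bounds.

Put $m_t=\zeta\rho^{t-1}$, and let $T'$ be the largest $t$ with $m_t\le1/2$. Then $T'=T-O(1)$. Set $r_t=-\bar s_t^{\,2}$ for $1\le t\le T'$, and $r_t=0$ otherwise. We have $|r_t|\le1$, $[r_t]_1\le4$ and $[r_t]_2\le8$, so Assumption 3.8 holds.

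By symmetry under a global sign change, $J(\boldsymbol\pi^\theta)$ is even in $\theta$. Hence $\sum_jU_j=0$.

Under the new policy, $\|\bar s_1-m_1\|_2\le N^{-1/2}$. For $t<T'$ we have $\chi(\rho m_t)=m_{t+1}$, and therefore

$$
\|\bar s_{t+1}-m_{t+1}\|_2\le\rho\,\|\bar s_t-m_t\|_2+N^{-1/2}.
$$

By induction, $\|\bar s_t-m_t\|_2\le\rho^t/((\rho-1)\sqrt N)=m_t/4$ for $1\le t\le T'$. Under the old policy, the same argument around $0$ gives $\|\bar s_t\|_2\le m_t/4$. It follows that

$$
-\mathcal E\ge\sum_{t=1}^{T'}\gamma^t\Big(\frac9{16}-\frac1{16}\Big)m_t^2=\frac{\epsilon^2}{8\rho^2}\sum_{t=1}^{T'}(\gamma\rho^2)^t .
$$

Since $T'=T-O(1)$, this shows that $C_N$ is at least a constant times (9). ∎
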